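\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Sub-Nyquist Radar Sampling Bound\\ via a Sliding Comb}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the question of how many samples a pulse-Doppler radar needs in order to recover $L$ point targets without noise. Bar-Ilan and Eldar showed that it needs at least $2L$ pulses and $2L$ Fourier coefficients per pulse, hence $4L^2$ samples. Existing proofs either quote a one-dimensional version of this bound, or find a null vector of the sampling map and split it into two target scenes. Here we give a proof of a few lines which uses only the pigeonhole principle and a geometric sum. When either count is below $2L$, a comb of $L$ equally spaced targets can slide continuously without changing any sample. The bound therefore persists for well separated targets of equal strength. We also include complete proofs of the companion results on Doppler grids and Doppler focusing.
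\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a radar which transmits $P$ pulses toward $L$ point targets and records, for each pulse, the Fourier coefficients of the echo with indices in a fixed set $\kappa$. The main sampling theorem of Bar-Ilan and Eldar \cite[Theorem~1]{BE} states that perfect recovery of the targets requires $|\kappa|\geq 2L$ and $P\geq 2L$; see also the survey \cite{ME}. Our aim is a simpler proof of this theorem.

The proof in \cite{BE} reduces the problem to one dimension and refers to the theory of finite rate of innovation \cite{VMB} for the lower bound there. Extensions to antenna arrays follow the same route for continuous parameters, and use the spark of a structured matrix for parameters on a grid \cite{SUMMeR,TenDSuR}. A self-contained proof can be obtained from the null space argument of compressed sensing \cite[Section~2.2]{FR}.

Our approach starts from the familiar fact that the spectrum of a modulated comb of $L$ equally spaced targets occupies a single residue class modulo $L$. If $|\kappa|<2L$, then some class is sampled at most once. The radar sees at most one spectral line of the corresponding comb, and from one line it cannot tell a shift in position from a change of phase.

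This proof has three advantages:
\begin{enumerate}
\item \textbf{No auxiliary results} -- it uses no sampling theorem, no linear system and no rank condition.
\item \textbf{Explicit scenes} -- one formula gives a continuum of scenes with identical samples, each with exactly $L$ targets.
\item \textbf{A stronger conclusion} -- the ambiguous targets have equal strength and are evenly spread.
\end{enumerate}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:restricted} treats delay windows and Doppler grids, combining the comb with standard arguments. Section~\ref{sec:comparison} compares the proof with earlier ones and identifies the ideas it borrows.

Throughout, $j=\sqrt{-1}$ and $|\kappa|$ is the number of elements of $\kappa$.

\section{Radar Model}
\label{sec:model}

A known pulse $h(t)$ with Fourier transform $H(\omega)$ is transmitted $P$ times at intervals of length $\tau$. Target $\ell$ has delay $\tau_\ell$, Doppler frequency $\nu_\ell$ and complex amplitude $\alpha_\ell$. Write $q_\ell=2\pi\tau_\ell/\tau$ and $g_\ell=\nu_\ell\tau$. In the model of \cite{BE}, the samples are
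\begin{equation}
\label{eq:c}
c_p[k]=\frac{1}{\tau}H(2\pi k/\tau)\,y_p[k],\quad k\in\kappa,\ \ 0\leq p<P,
\end{equation}
where $\kappa$ is an arbitrary finite set of integers and
\begin{equation}
\label{eq:y}
y_p[k]=\sum_{\ell=0}^{L-1}\alpha_\ell\, e^{-j(kq_\ell+pg_\ell)}.
\end{equation}
A \emph{scene} is an unordered set of targets satisfying the following assumptions.
\begin{enumerate}
\item[\textbf{A1.}] There are exactly $L\geq1$ targets, with nonzero amplitudes and distinct positions $(q_\ell,g_\ell)$. The number $L$ is known.
\item[\textbf{A2.}] The delays lie in $[0,\tau)$ and the Doppler frequencies in $[-\pi/\tau,\pi/\tau)$. Thus $q_\ell$ and $g_\ell$ are angles modulo $2\pi$.
\end{enumerate}
\emph{Perfect recovery} means that every scene is determined by its samples. Two distinct scenes with the same values \eqref{eq:y} rule this out, whatever the pulse and the recovery algorithm.

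Theorem~1 of \cite{BE} is proved with no further constraint on the positions. The physical derivation of \eqref{eq:c} in that paper also keeps the delays in an interval $I\subset[0,\tau)$, so that each echo ends before the next pulse. Section~\ref{sec:window} shows that the bound holds under this restriction too.

\section{Noiseless Recovery}
\label{sec:main}

\subsection{The Sliding Comb}

\begin{theorem}[{\cite[Theorem~1]{BE}}]
\label{thm:main}
Perfect recovery of $L$ targets requires $|\kappa|\geq2L$ and $P\geq2L$, and hence at least $4L^2$ samples.
\end{theorem}

\begin{IEEEproof}
Suppose $|\kappa|<2L$. Then some residue class modulo $L$ contains at most one element of $\kappa$. Let $r$ be that element, or any member of the class if there is none. For real $s$, consider the scene
\begin{equation}
\label{eq:comb}
q_\ell=s+\frac{2\pi\ell}{L},\quad g_\ell=0,\quad \alpha_\ell=e^{jrq_\ell},\quad 0\leq\ell<L.
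\end{equation}
For $k\in\kappa$, the difference $r-k$ is divisible by $L$ only if $k=r$. Summing a geometric series therefore gives
\begin{equation}
\label{eq:slide}
y_p[k]=e^{j(r-k)s}\sum_{\ell=0}^{L-1}e^{j2\pi(r-k)\ell/L}
=\begin{cases}L,&k=r,\\0,&k\neq r.\end{cases}
\end{equation}
The samples do not depend on $s$, while the scenes with $0\leq s<2\pi/L$ are all different. Thus recovery fails.

If $P<2L$, apply the same argument to $\{0,\ldots,P-1\}$ in place of $\kappa$, exchanging $(k,q_\ell)$ with $(p,g_\ell)$ in \eqref{eq:y}.
\end{IEEEproof}

\subsection{Consequences and Scope}

The targets in \eqref{eq:comb} have unit magnitude. Their spacing $\tau/L$ is the largest possible for $L$ points on a circle of length $\tau$. Hence the bound cannot be avoided by excluding weak or closely spaced targets.

The resulting error is also large. Every delay of the scene $s=0$ is at least $\tau/(2L)$ from every delay of the scene $s=\pi/L$. Any delay that the receiver reports is therefore at least $\tau/(4L)$ from all the true delays in one of these two scenes.

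The proof restricts the choice of $\kappa$ as well as its size: \emph{every residue class modulo $L$ must be sampled at least twice}. For example, with $L=2$ the set $\kappa=\{0,1,2,4\}$ has $2L$ elements, but it fails because only one of them is odd.

As in \cite{BE}, the theorem concerns recovery of all scenes, with the same set $\kappa$ used for every pulse. If the set may vary between pulses, then $O(L\log L)$ suitably chosen values of \eqref{eq:y} suffice \cite[Corollary~10]{DKP}.

\section{Restricted Target Positions}
\label{sec:restricted}

We now turn to delay windows and to the two companion theorems of \cite{BE}. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Delay Windows}
\label{sec:window}

Suppose the delays must lie in an interval $I\subset[0,\tau)$ of positive length. The proof of $P\geq2L$ still applies: place the Doppler comb at any one delay in $I$, which multiplies each sample by a factor independent of $s$.

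The proof of $|\kappa|\geq2L$ applies whenever $I$ is longer than $(1-1/L)\tau$, since the comb then has room to slide. A pulse supported on $[0,T_p]$ allows $I=[0,\tau-T_p]$, and the condition becomes $LT_p<\tau$. This says only that $L$ echoes laid end to end do not fill the time between pulses.

For shorter windows, and for the grids below, we use the standard null space argument \cite[Section~2.2]{FR}, adjusted to produce exactly $L$ targets.

\begin{lemma}
\label{lem:split}
Suppose that infinitely many positions are allowed. If $n$ targets with nonzero amplitudes at distinct allowed positions produce only zero samples, where $1\leq n\leq2L$, then perfect recovery fails.
\end{lemma}

\begin{IEEEproof}
Put $\lfloor n/2\rfloor$ of the targets in a first set, and $\lfloor n/2\rfloor$ others, with their signs reversed, in a second set. If a target of amplitude $a$ is left over, put it in both sets, with amplitudes $2a$ and $a$ respectively. Each set now has $\lceil n/2\rceil\leq L$ targets. Bring both up to $L$ by adding the same targets at unused positions. The two scenes differ by the given $n$ targets, so they are distinct and have equal samples.
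\end{IEEEproof}

Now let $|\kappa|<2L$ and choose $2L$ distinct delays in $I$, all with zero Doppler frequency. Setting the samples to zero imposes $|\kappa|$ homogeneous linear equations on the $2L$ amplitudes, so there is a nonzero solution. Discard its zero entries and apply Lemma~\ref{lem:split}. Thus Theorem~\ref{thm:main} holds for every window $I$.

\subsection{Doppler Grids}

Suppose next that $g_\ell=2\pi m_\ell/M$ with integers $m_\ell$, so that there are $M$ possible Doppler frequencies. We write $M=\infty$ when there is no grid. To attain the bounds we assume, as in \cite{BE}, that $H(2\pi k/\tau)\neq0$ on some set $\kappa_0=\{k_0,\ldots,k_0+2L-1\}$. On this set the samples determine $y_p[k]$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{BE}}]
\label{thm:grid}
Let $N=\min(M,2L)$. Perfect recovery requires $|\kappa|\geq2L$ and $P\geq N$, and it holds for $\kappa=\kappa_0$ and $P=N$. The minimal number of samples is therefore $2LN$.
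\end{theorem}

\begin{IEEEproof}
The comb \eqref{eq:comb} lies on the Doppler grid, so $|\kappa|\geq2L$. If $P<N$, choose $N$ allowed Doppler frequencies at a common delay. The samples vanish under $P$ homogeneous equations in $N$ amplitudes, and Lemma~\ref{lem:split} applies to the nonzero entries of a nonzero solution.

For sufficiency we use Lagrange interpolation. Suppose two distinct sets of at most $L$ targets have equal samples for $\kappa=\kappa_0$ and $P=N$. Write $u=e^{-jq}$ and $v=e^{-jg}$. Subtracting and collecting terms gives
\begin{equation}
\label{eq:diff}
\sum_{i=1}^{n}b_iu_i^kv_i^p=0,\quad k\in\kappa_0,\ \ 0\leq p<N,
\end{equation}
with $1\leq n\leq2L$, distinct pairs $(u_i,v_i)$ and all $b_i\neq0$. The sets $U=\{u_i\}$ and $V=\{v_i\}$ satisfy $|U|\leq2L$ and $|V|\leq N$. Hence
\[
R(u,v)=u^{k_0}\prod_{u'\in U\setminus\{u_1\}}(u-u')\prod_{v'\in V\setminus\{v_1\}}(v-v')
\]
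is a linear combination of the monomials $u^kv^p$ in \eqref{eq:diff}, and so $\sum_ib_iR(u_i,v_i)=0$. But $R(u_i,v_i)$ is nonzero for $i=1$ and zero for every other $i$, a contradiction.
\end{IEEEproof}

Taking $M=\infty$ shows that the bound $4L^2$ of Theorem~\ref{thm:main} is attained.

\subsection{Doppler Focusing}

For finite $M$, Doppler focusing \cite{BE} with weights $w[p]$ forms, up to the known factor in \eqref{eq:c},
\begin{align*}
\Psi_m[k]&=\sum_{p=0}^{P-1}w[p]\,y_p[k]\,e^{j2\pi mp/M}\\
&=\sum_{\ell=0}^{L-1}\alpha_\ell\, e^{-jkq_\ell}\,W\big(e^{j2\pi(m-m_\ell)/M}\big),
\end{align*}
where $W(z)=\sum_{p=0}^{P-1}w[p]z^p$. It then solves a separate delay problem for each $m$. We call the focusing \emph{exact} if $\Psi_m$ retains precisely the targets at the $m$th grid frequency. This means that $W(1)\neq0$ and that $W$ vanishes at the other $M$th roots of unity.

Exactness is the property used in the proof of \cite[Theorem~3]{BE}, and we read the minimality asserted there in this sense. Some such restriction is needed, since by Theorem~\ref{thm:grid} fewer than $M$ pulses determine the scene when $M>2L$.

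\begin{theorem}[{cf.\ \cite[Theorem~3]{BE}}]
\label{thm:focus}
Perfect recovery by exact Doppler focusing requires $|\kappa|\geq2L$ and $P\geq M$, and is achieved with $2LM$ samples.
\end{theorem}

\begin{IEEEproof}
The comb gives $|\kappa|\geq2L$. The nonzero polynomial $W$ has at least $M-1$ roots and degree less than $P$, so $P\geq M$.

Conversely, take $\kappa=\kappa_0$, $P=M$ and $w[p]=1$. The geometric sum shows that the focusing is exact, with $W(1)=M$. Each $\Psi_m/M$ then consists of the single-pulse values \eqref{eq:y} of at most $L$ targets with one known Doppler frequency. The interpolation argument above, with $N=1$, shows that these values determine their delays and amplitudes.
\end{IEEEproof}

\section{Comparison to Previous Approaches}
\label{sec:comparison}

\subsection{Reduction to One Dimension}

We follow \cite{BE} in giving all targets a common Doppler frequency or a common delay. What remains is to show that $2L-1$ arbitrary Fourier coefficients cannot determine $L$ spikes. This step is quoted in \cite{BE,SUMMeR} and attributed to a count of degrees of freedom in \cite{TenDSuR}.

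Counting parameters does not by itself settle it. The spikes have $3L$ real parameters, whereas $2L-1$ complex samples provide $4L-2$ real numbers, which is more once $L\geq3$ (compare \cite[Remark~2]{DKP}). Equation~\eqref{eq:slide} proves the step directly.

\subsection{Null Space Arguments}

The simplest complete earlier argument known to us is the one recalled in Section~\ref{sec:window}. It underlies the spark conditions in \cite{SUMMeR,TenDSuR}. Ben-Or and Tiwari \cite{BT} used an explicit version for sparse polynomial interpolation, splitting a polynomial which vanishes at all the evaluation points.

That argument finds a null vector, splits it in two, and, when the number of targets is prescribed, repairs the count. The comb needs none of these steps, because it is written down at once with $L$ nonzero amplitudes. The null space argument also yields only a pair of target configurations, with no control of their dynamic range. Its advantage is that it applies to any set of allowed positions, which is why we keep it for short windows and grids. Neither it nor the interpolation argument of Theorem~\ref{thm:grid} is new; for the latter, see \cite[Section~3.2]{DKP}.

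\subsection{Earlier Uses of Combs}

Combs are the extremal signals in the uncertainty principle of Donoho and Stark \cite{DS}. Cand\`es, Romberg and Tao \cite{CRT} note that a comb cannot be recovered when the samples miss its spectrum. Diederichs, Kolountzakis and Papageorgiou \cite[Section~2.2]{DKP} use rotated regular polygons to construct unions of arcs which share a block of consecutive Fourier coefficients. For $r=0$ and $|k|<L$, identity \eqref{eq:slide} is the classical exactness of equally spaced quadrature for trigonometric polynomials.

Hiding the spectrum of an $L$-tooth comb completely proves only $|\kappa|\geq L$. Our addition is to let one spectral line be sampled and to hold its phase fixed while the comb moves. The pigeonhole principle then gives the sharp bound $2L$ for every $\kappa$. We are not aware of an earlier proof of the bound by this route.

\section{Conclusion}

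We proved the $4L^2$ sampling bound of Bar-Ilan and Eldar by evaluating one geometric sum. The proof accounts for both factors in $2L$: there are $L$ residue classes, and each must be sampled twice to separate the position of a comb from its phase. The same requirement applies independently to the Fourier coefficients and to the pulses, even for equally strong and well separated targets.

\end{document}
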